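# Mirror Descent Is the Only Regular Descent Rule That Solves Every Strictly Monotone Variational Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror-prox (MP) solves monotone variational inequality (VI) problems by taking steps in the geometry of a Bregman divergence. Its geometry-aware variants measure the operator in a general local norm, yet they still need a Bregman divergence to move. We show that this need is inherent. We consider all smooth, odd, homogeneous and nondegenerate rules that turn the current point and operator value into a descent direction. No metric, potential or linearity is assumed. In dimension at least three, the flow of such a rule solves every strictly monotone VI if and only if it is mirror descent up to a change of time. In particular, steepest descent in every regular non-Euclidean norm cycles on some strictly monotone problem. For analytic rules and strongly monotone operators there is exactly one more family: steepest descent in local norms that are constant along lines. Outside these two families, MP with a general divergence is trapped away from the solution, whichever bounded step-size rule it uses.

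## 1 Introduction

Convex minimization, convex-concave saddle point problems and monotone games are all instances of the VI problem. Given a convex set $\mathcal X$ and a monotone operator $F$, one looks for $x^*\in\mathcal X$ with
$$\langle F(x^*),x-x^*\rangle\ge 0\qquad\text{for all }x\in\mathcal X .$$
MP (Nemirovski, 2004) adapts to $\mathcal X$ through a Bregman divergence. Bach and Levy (2019) gave it a step-size that needs no knowledge of the smoothness of $F$. Antonakopoulos et al. (2019) extended it to singular operators by means of local norms. Babanezhad and Lacoste-Julien (2020), whose paper is our starting point, combined these ideas in a step-size computed from the divergence itself.

The last two works use two geometric objects. A local norm describes the problem, and a compatible Bregman divergence drives the algorithm. The second object is a real restriction, since it must come from a potential. For minimization it is unnecessary, because every descent direction decreases the objective. This leads to our question: *which ways of choosing a direction solve all monotone problems?*

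Our contributions are the following.

- We characterize mirror descent among all regular descent rules. It is the only one that solves every strictly monotone problem (Thm. 3.1). The existence of a norm, of an inner product and of a potential are all conclusions of the theorem.
- We classify the analytic rules that solve every strongly monotone problem (Thm. 4.1). One further family appears, and it contains non-Euclidean and non-constant norms.
- We show that outside these families the failure carries over to MP, for an open set of initial points and all bounded step-sizes. In dimension at least four, no averaging of the iterates repairs it (Thm. 5.1).

**Related Work.** The closest earlier result is Theorem 3.1 of Alvarez et al. (2004). It says that a Riemannian metric is a Hessian if and only if all the fields $x\mapsto x-y$ are gradients in that metric. This identifies the metrics for which one particular Lyapunov argument works. We assume neither a metric nor a form of Lyapunov function, and we construct operators on which convergence fails. Mertikopoulos and Sandholm (2018) prove that Hessian game dynamics converge in strictly monotone games, which is the easy direction of Thm. 3.1.

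Gunasekar et al. (2021) and Vyas and Bullins (2026) propose versions of mirror descent and MP without a mirror map. Mourrat and Pillaud-Vivien (2026) exhibit oscillations in one important non-Bregman geometry, that of the mean-field Langevin descent-ascent flow. Srebro et al. (2011) show that some mirror map is always nearly optimal for online convex learning, which does not exclude other rules.

The Lyapunov function for our second family is the size of the operator value. This idea is familiar from stable games (Hofbauer and Sandholm, 2009; Fox and Shamma, 2013). Our main geometric lemma builds an expansive motion of a closed curve. It is inspired by Sallee's (1973) stretching theorem and by the carpenter's rule theorem (Connelly et al., 2003).

## 2 Background

This section fixes the problems and the class of rules.

### 2.1 Preliminaries

Throughout, $\mathcal X\subset\mathbb R^n$ is nonempty, open and convex, and $n\ge3$. Smooth means $C^\infty$, and $|\cdot|$ is the standard Euclidean norm. A norm is called *Euclidean* if it comes from some inner product.

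**Bregman Divergence.** For a smooth $R$ with $\nabla^2R\succ0$, let $\mathcal D_R(y,x)=R(y)-R(x)-\langle\nabla R(x),y-x\rangle$.

**Local Norm.** A local norm assigns a norm $\|\cdot\|_x$ to each $x\in\mathcal X$. We always require it to be regular: $L(x,v)=\frac12\|v\|_x^2$ is smooth for $v\neq0$, with $L_{vv}\succ0$. Subscripts denote derivatives. Two local norms are *conformal* if their ratio depends only on $x$.

### 2.2 VI Framework

A *problem* is a smooth operator $F:\mathcal X\to\mathbb R^n$ with a zero $x^*\in\mathcal X$. It is *strictly monotone* if $\langle F(x)-F(y),x-y\rangle>0$ for $x\ne y$. It is *strongly monotone* if this quantity is at least $c|x-y|^2$ for some $c>0$. The gap function is
$$\mathrm{Gap}(x)=\sup_{y\in\mathcal X}\langle F(y),x-y\rangle .$$

### 2.3 Descent Rules

A *regular descent rule*, or simply a *rule*, is a map $V:\mathcal X\times\mathbb R^n\to\mathbb R^n$ that is smooth for $\xi\ne0$ and satisfies:

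- **(A1)** $V(x,c\xi)=cV(x,\xi)$ for all $c\in\mathbb R$.
- **(A2)** $\langle\xi,V(x,\xi)\rangle<0$ for $\xi\ne0$.
- **(A3)** $V_\xi(x,\xi)$ is invertible for $\xi\ne0$.

Its flow is
$$\dot x=V(x,F(x)).\tag{2.1}$$
We say that $V$ *solves* $F$ if every trajectory that stays in a compact subset of $\mathcal X$ converges to $x^*$. Nothing is asked at the boundary, which makes our necessity results stronger.

Two rules are *equivalent* if they differ by a positive scalar factor $\lambda(x,\xi)$. Equivalent rules have the same orbits and solve the same problems.

The *steepest rule* of a local norm is $V(x,\xi)=\arg\min_v\{\langle\xi,v\rangle+L(x,v)\}$. The *mirror rule* of $R$ is
$$V(x,\xi)=-\nabla^2R(x)^{-1}\xi .$$
It is the steepest rule of the Hessian norm $\langle\nabla^2R(x)v,v\rangle^{1/2}$, and its flow is the small step-size limit of both mirror descent and MP. A steepest rule satisfies $\nabla_\xi\log\|\xi\|_{x,*}=V/\langle V,\xi\rangle$. Hence two steepest rules are equivalent exactly when their norms are conformal.

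## 3 Strictly Monotone Operator

Our main result is the following.

**Theorem 3.1.** *Assume (A1–3). The following are equivalent.*

1. *$V$ solves every strictly monotone problem.*
2. *The flow (2.1) has no nonconstant periodic orbit for any strictly monotone problem.*
3. *$V(x,\xi)=-\lambda(x,\xi)\nabla^2R(x)^{-1}\xi$ for some $\lambda>0$ and some smooth $R$ on $\mathcal X$ with $\nabla^2R\succ0$.*

*If they fail, the operator with a periodic orbit can be chosen smooth, Lipschitz and strictly monotone on all of $\mathbb R^n$. If also $n\ge4$, its solution can be placed outside the convex hull of the orbit.*

The proof occupies Appendices A–F and has three steps.

1. Operators of rank two force $V$ to be equivalent to a steepest rule. The tool is the hemispherical transform.
2. A non-Euclidean norm has a plane in which the operator values that drive a rotation span three dimensions. An expansive motion turns this rotation into a strictly monotone cycle.
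3. For Euclidean local norms, a resonance calculation and an index count on the sphere leave two cases. An expansive motion excludes one of them, and the other yields $R$.

The theorem already has content for a constant norm.

**Corollary 3.2.** *Steepest descent in a fixed regular norm on $\mathbb R^n$, $n\ge3$, solves every strictly monotone problem if and only if the norm is Euclidean.*

**The role of (A1).** Negative $c$ cannot be dropped from (A1). On the open unit ball, let $V(x,\xi)=-\xi-|\xi|x$. This is a time change of the best response dynamics, and it satisfies all the other requirements. For monotone $F$, the function $h=|F|+\langle F,x\rangle$ obeys
$$\dot h=-\langle \dot F,\dot x\rangle/|F|-|F|h\le -h^2/2 .$$
So this map solves every strictly monotone problem, although it is not of the form in item 3.

## 4 Strongly Monotone Operator

Asking for convergence only on strongly monotone problems admits more rules.

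**Definition 4.1.** A local norm is *line-invariant* if $\|v\|_{x+tv}=\|v\|_x$ whenever $x,x+tv\in\mathcal X$.

Constant norms are line-invariant. So is $\|v\|_x=N(v,x\wedge v)$ for every regular norm $N$ on $\mathbb R^n\oplus\Lambda^2\mathbb R^n$. The Euclidean line-invariant norms are the positive definite Killing tensors of flat space.

We add one assumption.

- **(B1)** $V$ is real-analytic for $\xi\neq0$.

**Theorem 4.1.** *Assume (A1–3) and (B1). Then $V$ solves every strongly monotone problem if and only if it is equivalent to a mirror rule or to the steepest rule of a line-invariant norm. Every other such rule has a nonconstant periodic orbit on a strongly monotone Lipschitz problem.*

The proof is in Appendix F. Membership in the two families can be checked by differentiation. A local norm is conformal to a line-invariant one exactly when
$$\theta(x,v)=\frac{\langle L_x(x,v),v\rangle}{L(x,v)}\tag{4.1}$$
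is linear in $v$ and closed as a one-form. A Euclidean local norm $\|v\|_x^2=g_x(v,v)$ is conformal to a Hessian norm exactly when, for some one-form $\eta$ and all vectors $a,b,c$,
$$\partial_ag(b,c)-\partial_bg(a,c)=\eta(a)g(b,c)-\eta(b)g(a,c).\tag{4.2}$$

## 5 Mirror-Prox with a General Divergence

We return to discrete time and replace the Bregman divergence in MP by a general function $\mathcal D$:
$$x_t=\arg\min_{x\in\mathcal X}\{\eta_t\langle F(y_{t-1}),x\rangle+\mathcal D(x,y_{t-1})\},$$
$$y_t=\arg\min_{x\in\mathcal X}\{\eta_t\langle F(x_t),x\rangle+\mathcal D(x,y_{t-1})\}.$$

- **(C1)** $\mathcal D(\cdot,x)$ is convex, and $\mathcal D(x+v,x)=\frac12\|v\|_x^2+o(|v|^2)$ locally uniformly in $x$, for a local norm that is real-analytic for $v\ne0$.

**Theorem 5.1.** *Assume (C1), and that the local norm is conformal to neither a Hessian norm nor a line-invariant norm. For every $\bar\eta>0$ there are a strongly monotone Lipschitz problem, a nonempty open set $\mathcal T$ and $c>0$ with the following property. For all $y_0\in\mathcal T$ and all step-sizes $\eta_t\in(0,\bar\eta]$, we have $|x_t-x^*|\ge c$ for every $t$. If $n\ge4$, every convex combination $\bar x$ of the iterates satisfies $\mathrm{Gap}(\bar x)\ge c$.*

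The proof is in Appendix F. The universal step-sizes $\eta_t=D/(G_0^2+\sum_{i<t}Z_i^2)^{1/2}$ are at most $D/|G_0|$, so the theorem covers them however $Z_i$ is defined.

**Singular Local Norms.** On the positive orthant let $\|v\|_x=N(v_1/x_1,\dots,v_n/x_n)$, where $N$ is regular, analytic and invariant under sign changes of coordinates. The choice $N=|\cdot|$ is the Hessian norm of $-\sum_i\log x_i$. Thm. 5.1 applies to *every* non-Euclidean choice.

Indeed, at $x=(1,\dots,1)$ we have $\theta=-2\sum_iv_i^2\,\partial_iN/N$. If this were linear, its part that is odd in $v_i$ would give $v_i\partial_iN=a_iN$ for a constant $a_i$. Setting $v_i=0$ gives $a_i=0$, so $N$ would be constant.

**Bures–Wasserstein Metric.** On positive definite matrices of size at least two, let $g_\Sigma(b,c)=\operatorname{tr}(b\tilde c)$, where $\Sigma\tilde c+\tilde c\Sigma=c$. Then $\partial_ag(b,c)=-\operatorname{tr}(a(\tilde b\tilde c+\tilde c\tilde b))$. At $\Sigma=I$ we get $\theta=-\operatorname{tr}v^3/\operatorname{tr}v^2$, which is not linear.

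Now take $\Sigma=\operatorname{diag}(s_i)$ and $a=E_{11}$ in (4.2). The choice $b=c=E_{22}$ gives $\eta(a)=0$. The choice $b=c=E_{12}+E_{21}$ then gives $s_1=s_2$. So (4.2) fails and Thm. 5.1 applies.

## 6 Conclusion

Among regular descent rules, convergence on all strictly monotone problems forces Bregman geometry. For analytic rules, strong monotonicity admits exactly one further family. Our results do not cover dimension two, nonsmooth or degenerate norms, or rules with memory. The counterexamples are general monotone operators, and we do not claim that they come from saddle functions. For line-invariant norms outside the Bregman family, the failure is proved for the flow only.

## References

- F. Alvarez, J. Bolte, O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.*, 2004.
- K. Antonakopoulos, E. V. Belmega, P. Mertikopoulos. An adaptive mirror-prox method for variational inequalities with singular operators. *NeurIPS*, 2019.
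- R. Babanezhad, S. Lacoste-Julien. Geometry-aware universal mirror-prox. arXiv:2011.11203, 2020.
- F. Bach, K. Y. Levy. A universal algorithm for variational inequalities adaptive to smoothness and noise. *COLT*, 2019.
- R. Connelly, E. D. Demaine, G. Rote. Straightening polygonal arcs and convexifying polygonal cycles. *Discrete Comput. Geom.*, 2003.
- H. Debrunner, P. Flor. Ein Erweiterungssatz für monotone Mengen. *Arch. Math.*, 1964.
- M. J. Fox, J. S. Shamma. Population games, stable games, and passivity. *Games*, 2013.
- P. Funk. Über eine geometrische Anwendung der Abelschen Integralgleichung. *Math. Ann.* 77, 1915.
- S. Gunasekar, B. Woodworth, N. Srebro. Mirrorless mirror descent: a natural derivation of mirror descent. *AISTATS*, 2021.
- J. Hofbauer, W. H. Sandholm. Stable games and their dynamics. *J. Econ. Theory*, 2009.
- S. Kakutani. Some characterizations of Euclidean space. *Japan. J. Math.*, 1939.
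- S. Łojasiewicz. *Ensembles semi-analytiques*. IHES, 1965.
- P. Mertikopoulos, W. H. Sandholm. Riemannian game dynamics. *J. Econ. Theory*, 2018.
- R. Michel. Sur quelques problèmes de géométrie globale des géodésiques. *Bol. Soc. Brasil. Mat.*, 1978.
- F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.*, 1976.
- J.-C. Mourrat, L. Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- G. T. Sallee. Stretching chords of space curves. *Geom. Dedicata*, 1973.
- N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.
- A. Vyas, B. Bullins. Mirror-free proximal methods. arXiv:2603.20918, 2026.

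## A Preliminaries

By (A1–3), $V(x,\cdot)$ induces a local diffeomorphism of the simply connected sphere $S^{n-1}$. Hence $V(x,\cdot)$ is a diffeomorphism of $\mathbb R^n\setminus\{0\}$. Denote its inverse by $\Xi(x,\cdot)$. For a steepest rule, $\Xi=-L_v$.

A *loop* is a smooth map $\gamma:\mathbb R/T\mathbb Z\to\mathcal X$ with $\gamma'\ne0$. A *cycle* is a pair $(\gamma,\xi)$ with $\xi=\rho\,\Xi(\gamma,\gamma')$ for a smooth periodic $\rho>0$. If $F(\gamma)=\xi$, then $\gamma$ is a reparametrized periodic orbit of (2.1).

Write $\Delta f=f(s)-f(t)$, let $d$ be the distance from $s$ to $t$ on the circle, and set
$$K(s,t)=\langle\Delta\xi,\Delta\gamma\rangle .$$
An *anchor* is a point $p\in\mathcal X$ with $\langle\xi(t),\gamma(t)-p\rangle>0$ for all $t$. When $n\ge4$ we also require $p\notin\operatorname{conv}\gamma$. A cycle that has an anchor is called

- *strong* if $K\ge cd^2$ for some $c>0$;
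- *strict* if $\langle\xi',\gamma'\rangle\equiv0$ and $K\ge cd^4$ for some $c>0$.

By (A1), the reversal $(\gamma(-t),-\xi(-t))$ is also a cycle, and its $K$ has the opposite sign.

We often write $s=m+h/2$ and $t=m-h/2$. Then $K$ is even in $h$, and $K=\langle\xi',\gamma'\rangle(m)h^2+O(h^4)$. The remainder is controlled by the $C^4$ norm of $K$. If $\langle\xi',\gamma'\rangle\equiv0$, the coefficient of $h^4$ is $-\langle\xi'',\gamma''\rangle/12$.

**Lemma A.1.** *Let $(\gamma,\xi)$ be a strong (respectively strict) cycle with anchor $p$. There is a smooth, Lipschitz, strongly (respectively strictly) monotone $F$ on $\mathbb R^n$ with $F(\gamma)=\xi$ and $F(p)=0$. For a strong cycle of a steepest rule we can also arrange that*
$$\langle y,V(x,F(x))\rangle\le-|y|^2\tag{A.1}$$
*whenever $x=\gamma(t)+y$ with $y\perp\gamma'(t)$ small.*

*Proof.* Since $K>0$ off the diagonal, $\gamma$ is embedded. Parametrize it by arclength, and write nearby points as $x=\gamma(t)+y$ with $y\perp\gamma'(t)$. Decompose a vector as $w=a\gamma'+w_\perp$.

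*Strong case, near $\gamma$.* Put $F_0=\xi(t)+My$. On $\gamma$,
$$\langle DF_0w,w\rangle=a^2\langle\xi',\gamma'\rangle+a\langle\xi',w_\perp\rangle+M|w_\perp|^2 ,$$
which is positive definite for large $M$. For a steepest rule, $V_\xi$ is negative definite and $V(\gamma,\xi)\perp y$. So (A.1) holds for large $M$ and small $y$.

*Strict case, near $\gamma$.* Here $\langle\xi'',\gamma''\rangle<0$, so $\lambda=-\langle\xi'',\gamma''\rangle/|\gamma''|^2$ is positive. Choose smooth skew matrices $\Omega(t)$ with
$$\Omega\gamma'=\xi',\qquad\Omega\gamma''=\xi''+\lambda\gamma''.$$
The three compatibility conditions are $\langle\xi',\gamma'\rangle=0$, its derivative, and the definition of $\lambda$. Note that $\Omega'\gamma'=-\lambda\gamma''$. Put
$$F_0=\xi+(\Omega+\lambda)y-M|y|^2\gamma''.$$
Let $k=\langle y,\gamma''\rangle$. In direction $w$, the derivative of $t$ is $\tau=a/(1-k)$, and the derivative of $y$ is $w-\tau\gamma'$. Thus
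$$\langle DF_0w,w\rangle=\tau\langle(\Omega'+\lambda')y,w\rangle+\lambda\langle w-\tau\gamma',w\rangle-2M\langle y,w\rangle\langle\gamma'',w\rangle-M\tau|y|^2\langle\gamma''',w\rangle .$$
The first term is $\lambda\tau ak+O(|y||a||w_\perp|)$, and the second is $\lambda|w_\perp|^2-\lambda\tau ak$. Since $\langle\gamma''',\gamma'\rangle=-|\gamma''|^2$, the total is
$$\lambda|w_\perp|^2+\frac{M|\gamma''|^2}{1-k}|y|^2a^2+O\big((1+M|y|)|y||a||w_\perp|+M|y||w_\perp|^2\big).$$
Take $M$ large and then $|y|$ small. The total is at least $c(|w_\perp|^2+|y|^2a^2)$. So $DF_0$ is positive semidefinite near $\gamma$, and positive definite off $\gamma$.

*Extension.* Near $p$ put $F_0=x-p$. Let $U$ be the closed $\delta$-neighborhood of $\gamma\cup\{p\}$. For small $\delta$, $F_0$ is monotone on $U$. For pairs closer than a small fixed distance, integrate $DF_0$ along the segment. For the other pairs, use compactness, $K>0$ and the anchor inequality.

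By Lemma G.1, $F_0|_U$ extends to a bounded measurable monotone map $F_1$ on $\mathbb R^n$. Let $\chi$ be a cutoff supported in the interior of $U$ and equal to $1$ near $\gamma\cup\{p\}$. With a mollifier $\phi_\varepsilon$, set
$$F=\chi F_0+(1-\chi)(F_1*\phi_\varepsilon+\varepsilon x).$$
On the closure of $\{0<\chi<1\}$, $DF$ converges uniformly to the positive definite $DF_0$ as $\varepsilon\to0$. Outside the support of $\chi$, $\langle DFw,w\rangle\ge\varepsilon|w|^2$. Also, $DF$ is bounded. This proves the strong case. In the strict case $DF$ is positive definite off $\gamma$, and $\gamma$ contains no segment. So $F$ is strictly monotone. ∎

**In Appendices B–E we assume that $V$ has no strong cycle.** We write $\Pi$ for the orthogonal projection onto a two-dimensional subspace $P$.

## B From a Descent Rule to a Local Norm

**Proposition B.1.** *$V$ is equivalent to the steepest rule of a local norm. Under (B1) this norm is analytic.*

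*Proof.* Fix $x_0$, put $V_0=V(x_0,\cdot)$, and identify a plane $P$ with $\mathbb C$. For $\xi\in P$ with argument $\varphi$, (A1–2) give
$$-\Pi V_0(\xi)=\ell(\varphi)e^{i\psi(\varphi)}\xi,$$
where $\ell>0$ and $|\psi|<\pi/2$ are smooth and $\pi$-periodic.

For $\tau\in(-\min\psi,\pi-\max\psi)$, consider the planar equation $\xi'=e^{i\tau}\Pi V_0(\xi)$. Along it, $\varphi'=-\ell\sin(\psi+\tau)<0$ and $d\log|\xi|/d\varphi=\cot(\psi+\tau)$. The integral $\int_0^\pi\cot(\psi+\tau)\,d\varphi$ tends to $+\infty$ and $-\infty$ at the two ends of the interval. Choose $\tau$ where it vanishes. The solutions are then periodic, with $\xi(t+T/2)=-\xi(t)$.

Let $u$ be the primitive of $V_0(\xi(t))$ with mean zero. It is periodic because $V_0$ is odd. We have $\xi=e^{i\tau}\Pi u$, since both sides have mean zero and the same derivative. Hence
$$\langle\Delta\xi,\Delta u\rangle=\cos\tau\,|\Delta\xi|^2,\qquad \langle\xi,u-p\rangle=\cos\tau\,|\xi|^2\quad(p\in P^\perp).$$
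Suppose $\cos\tau\ne0$. After a reversal, both quantities are positive. Pick $p\in P^\perp$ outside $\operatorname{conv}u$. For small $r>0$, the cycle $(x_0+ru,\Xi(x_0+ru,u'))$ is strong with anchor $x_0+rp$. This is excluded. So $\tau=\pi/2$, that is,
$$\oint\tan\psi\,d\varphi=0.\tag{B.1}$$

The one-form $\omega=\langle V_0(\xi),d\xi\rangle/\langle V_0(\xi),\xi\rangle$ is invariant under $\xi\mapsto c\xi$ for $c\ne0$, and it equals $1$ on the radial field. So $\omega=d\log|\xi|+\beta$, where $\beta$ is a one-form on the sphere invariant under the antipodal map. On the great circle of $P$ we have $\beta=\tan\psi\,d\varphi$. By (B.1), $\beta$ has integral zero over every great circle.

Such a form is exact (Michel, 1978). To see this, note that on each great two-sphere $d\beta$ is an odd function times the area form. Its integral over each hemisphere is zero by Stokes' theorem. Lemma G.2 gives $d\beta=0$, and the sphere is simply connected.

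Define $N(x,\cdot)$ by $d_\xi\log N=\omega$ and $N(x,\xi_0)=1$, for a fixed $\xi_0\neq0$. It is positively homogeneous. It is even, because $N(x,-\xi)/N(x,\xi)$ is a positive constant whose square is $1$. It is jointly smooth, and analytic under (B1).

The Gauss map of $\{N(x,\cdot)=1\}$ is $-V/|V|$, which is a local diffeomorphism. So the second fundamental form is nondegenerate everywhere. It is positive at the point farthest from the origin, and therefore everywhere. Thus $\frac12N^2$ has a positive definite Hessian in $\xi$, and $V$ is a positive multiple of $-\nabla_\xi\frac12N^2$. The Legendre transform of $\frac12N^2$ is the required $L$. ∎

Equivalent rules have the same cycles, so from now on $\Xi=-L_v$.

## C Perturbing Planar Cycles

Define $J(\gamma)=\oint\theta(\gamma,\gamma')\,dt$, with $\theta$ as in (4.1). Note that $\theta$ is odd and homogeneous of degree one in $v$. For $\xi=-\rho L_v(\gamma,\gamma')$, differentiating $\langle\xi,\gamma'\rangle=-2\rho L$ gives
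$$\langle\xi',\gamma'\rangle=-\rho L\big[(\log\rho^2L)'+\theta\big].\tag{C.1}$$

Fix $x_0$ and let $L^r(u,v)=L(x_0+ru,v)$ for small $r\ge0$, with corresponding $\theta^r$ and $J^r$. The norm $L^0$ is constant on $\mathbb R^n$, so $\theta^0\equiv0$. For $r>0$, the map $u\mapsto x_0+ru$ sends strong and strict cycles of $L^r$ to those of $L$.

**Lemma C.1.** *Let $\Gamma$ carry a strict cycle of $L^0$. Let $r$ be small and let $u$ be $C^5$-close to $\Gamma$. Then $u$ carries a strict cycle of $L^r$ if $J^r(u)=0$, and a strong one if $J^r(u)<0$.*

*Proof.* Define $\rho$ by $(\log\rho^2L^r)'=J^r(u)/T-\theta^r$, with the same initial value as for $\Gamma$. It is periodic. By (C.1), the new kernel $\tilde K$ is $C^4$-close to the kernel of $\Gamma$, and its $h^2$ coefficient is $-\rho L^rJ^r(u)/T$. Taylor's formula for the difference of the two kernels gives
$$\tilde K\ge-\frac{\rho L^rJ^r(u)}{T}h^2+\frac c2h^4\qquad(|h|\le T/2).$$
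The anchor conditions are open. ∎

**Lemma C.2.** *Let $A$ be a rotation of a plane $P$ by a right angle. For small $r\ge0$ there is a simple loop $u_r$ in $P\setminus\{0\}$, with nonvanishing curvature, such that*
$$-\Pi L^r_v(u_r,u_r')=Au_r .$$
*As $r\to0$, the periods converge and $u_r\to u_0$ smoothly. Also $u_0(t+T/2)=-u_0(t)$. If $\theta(x,v)=\langle a(x),v\rangle$ for $x$ near $x_0$ and $v\in P$, with $a$ smooth, then $da$ vanishes on $P$ at $x_0$.*

*Proof.* Consider the differential equation $-\Pi L_v^r(u,u')=(A+\mu)u$ in $P$. Let $H$ be the Legendre transform of $L^0|_P$. For $r=0$ we have
$$\tfrac{d}{dt}H((A+\mu)u)=-\mu|u'|^2 .$$
At $\mu=0$, the orbits are therefore the level curves of $H(Au)$, which are symmetric and have nonvanishing curvature. The first return to a ray moves inward for small $\mu>0$ and outward for small $\mu<0$.

By the intermediate value theorem, for each small $r$ there is a small $\mu$ for which the orbit through a fixed point closes. Its kernel is $K=\mu|\Delta u|^2$. If $\mu\ne0$, this cycle or its reversal is strong, with an anchor near $0$ and off $P$. So $\mu=0$.

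Now (C.1) gives $J^r(u_r)=0$. For the last claim, apply Stokes' theorem to $x_0+ru_r$, divide by $r^2$, and let $r\to0$. ∎

Fix a unit vector $e\perp P$. For a given small $r$, write $u=u_r$, $\xi=-L^r_v(u,u')$ and $f=f_r=\langle\xi,e\rangle$. The next lemma lifts $u$ out of its plane.

**Lemma C.3.** *Let $r\ge0$ be small. Let $z$ and $G$ be smooth periodic functions with values in $\mathbb R$ and $P$. There are a periodic $y$ with values in $P$ and numbers $\omega,\mu$ such that*
$$-\Pi(L^r_{vu}y+L^r_{vv}y')-Ay-\omega Au-\mu u=G+\Pi(zL^r_{vu}e+z'L^r_{vv}e).\tag{C.2}$$
*The number $\mu$ can be chosen linear in the right side, and jointly continuous in it and in $r$. The loop $u_\varepsilon=u+\varepsilon(y+ze)$, with $\xi_\varepsilon=-L_v^r(u_\varepsilon,u_\varepsilon')$, has kernel $\varepsilon K_1+O(\varepsilon^2)$ in every $C^k$ norm, where*
$$K_1=\langle\Delta G,\Delta u\rangle+\Delta f\,\Delta z+\mu|\Delta u|^2 .$$
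*If $K_1>0$ off the diagonal, this cycle has an anchor for small $\varepsilon>0$.*

*Proof.* Let $r=0$. The adjoint of $y\mapsto-\Pi L_{vv}y'-Ay$ is $w\mapsto(\Pi L_{vv}w)'+Aw$. It annihilates the pointwise independent functions $u'$ and $u''$, because $\Pi L_{vv}u'=-Au$ and $\Pi L_{vv}u''=-Au'$. Moreover,
$$\oint\langle Au,u'\rangle\ne0,\qquad\oint\langle u,u''\rangle\ne0,\qquad\oint\langle u,u'\rangle=\oint\langle Au,u''\rangle=0 .$$
Solve (C.2) with $y(0)=0$. Pairing with $u'$ and $u''$ shows that the affine map $(\omega,\mu)\mapsto y(T)$ is invertible. It remains invertible for small $r$. Choosing $y(T)=0$ gives the periodic solution and the stated dependence.

Equation (C.2) says that
$$\Pi\xi_\varepsilon=A(u+\varepsilon y)+\varepsilon(G+\omega Au+\mu u)+O(\varepsilon^2).$$
Since $A$ is skew, the formula for the kernel follows.

Put $E=P+\mathbb Re$ and $b=\langle G+\mu u,u\rangle+fz$. For $q\in E$,
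$$\langle\xi_\varepsilon,u_\varepsilon-\varepsilon q\rangle=\varepsilon(b-\langle\xi,q\rangle)+O(\varepsilon^2).$$
Suppose no $q$ makes $b-\langle\xi,q\rangle$ positive everywhere. By separation, there is a probability measure $\nu$ on the circle with $\int u\,d\nu=0$, $\int f\,d\nu=0$ and $\int b\,d\nu\le0$. It is not a point mass, since $u\ne0$. But then
$$\int b\,d\nu=\tfrac12\iint K_1\,d\nu\,d\nu>0,$$
a contradiction. So some $\varepsilon q$ satisfies the anchor inequality. If $n\ge4$, move it slightly off $E$, which contains $u_\varepsilon$. ∎

We now construct an infinitesimal motion of the space curve $(u,f)$ that preserves arclength and lengthens every chord.

**Lemma C.4.** *Let $u$ be a simple planar loop with nonvanishing curvature. Let $f$ be smooth, periodic, and not an affine function of $u$. Then there are smooth periodic $G,z$ and constants $c,C>0$ with*
$$cd^4\le\langle\Delta G,\Delta u\rangle+\Delta f\,\Delta z\le Cd^4 .$$

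*Proof.* Let $Y=(u,f)$, a curve in $P\times\mathbb R$. For each parameter $w$, define three affine functions of $(y,y_3)\in P\times\mathbb R$ that vanish at $Y(w)$:

- $a=-\langle u'(w),y-u(w)\rangle$;
- $b=\langle \mathbf n(w),y-u(w)\rangle$, where $\mathbf n$ is the inner normal;
- $k=y_3-(\text{an affine function of }y)$, chosen so that $k\circ Y$ and its first two derivatives vanish at $w$.

Write $a(t),b(t),k(t)$ for their values at $Y(t)$, with $t\in[w,w+T]$. The loop $u$ is strictly convex. So $b$ and $a'b-ab'$ are positive inside this interval, and have zeros of order exactly two at its ends. Put
$$\mathsf p=\frac ab,\qquad \mathsf q=\frac kb,\qquad I(t)=\int_w^t\frac{\mathsf q'^2}{\mathsf p'} .$$
Then $\mathsf p'>0$. The functions $\mathsf q$, $1/\mathsf p'$ and $I$ are smooth in $(w,t)$ on the closed strip $w\le t\le w+T$. The function $\mathsf q$ vanishes at both ends, and it is not identically zero. Hence $I(w+T)>0$.

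The affine function
$$I(t)\big(b(t)\,a-a(t)\,b\big)+\mathsf q(t)k(t)\,b-k(t)\,k$$
vanishes at $Y(t)$. Let $M_w(t)$ be its gradient, extended periodically in $t$. Evaluate this function at $Y(s)$, exchange $s$ and $t$, and add. We obtain
$$K_w:=\langle\Delta M_w,\Delta Y\rangle=b(s)b(t)\big[\Delta I\,\Delta\mathsf p-(\Delta\mathsf q)^2\big]\ge0,$$
where the inequality is Cauchy–Schwarz. Define
$$(G,z)(t)=\int_{t-T}^tM_w(t)\,dw .$$
This is smooth and periodic, and the kernel to be estimated is $\oint K_w\,dw$.

*Off the diagonal.* Suppose the kernel vanishes at some $s<t<s+T$. For every $w\in(t-T,s)$, equality in Cauchy–Schwarz makes $k$ a linear combination of $a$ and $b$ on $[s,t]$. So $f=\ell_w(u)$ on $[s,t]$, for an affine $\ell_w$ with $\ell_w(u(w))=f(w)$. The arc $u([s,t])$ is not straight, so $\ell_w$ does not depend on $w$. Then $f$ is affine in $u$ everywhere, a contradiction.

*Near the diagonal.* Let $h=t-s>0$ be small. If $w\notin[s,t]$, then $K_w$ is smooth up to the ends of the strip and even in $h$. Its $h^2$ coefficient vanishes because $I'\mathsf p'=\mathsf q'^2$. So $0\le K_w\le Ch^4$ uniformly.

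If $w\in(s,t)$, then
$$K_w=\big(a(s)b(t)-a(t)b(s)\big)\big(I(s+T)-I(t)\big)-b(s)b(t)(\Delta\mathsf q)^2 .$$
The first factor is a positive multiple of the area of the triangle $u(s),u(w),u(t)$. It is therefore comparable to $h(t-w)(w-s)$. The second factor lies between two positive constants. The last term is $O(h^2(t-w)^2(w-s)^2)$. So the integral over $w\in(s,t)$ is comparable to $h^4$. ∎

**Lemma C.5.** *Let $r\ge0$ be small. Suppose $\theta^r\equiv0$ and $f_r$ is not an affine function of $u_r$. Then $L^r$ has strict cycles whose loops converge smoothly to $u_r$.*

*Proof.* Apply Lemma C.3 to the pair $G,z$ from Lemma C.4. By (C.1),
$$-\tfrac{d}{dt}L^r(u_\varepsilon,u_\varepsilon')=\langle\xi_\varepsilon',u_\varepsilon'\rangle=\varepsilon\mu|u'|^2+O(\varepsilon^2).$$
Integrating over a period gives $\mu=0$. So we can make $\rho^2L^r$ constant with $\rho=1+O(\varepsilon^2)$ in $C^4$. The kernel of $(u_\varepsilon,\rho\xi_\varepsilon)$ is still $\varepsilon K_1+O(\varepsilon^2)$ in $C^4$, and now its $h^2$ coefficient vanishes exactly. It is therefore at least $(c\varepsilon-C\varepsilon^2)d^4$. Lemma C.3 supplies the anchor. ∎

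## D Non-Euclidean Local Norms

**Proposition D.1.** *If $\|\cdot\|_x$ is not Euclidean at some point, then $\theta_{vv}$ vanishes on a nonempty open set, and there is a strict cycle.*

*Proof.* Let $\mathcal U$ be the open set of pairs $(x,P)$ for which the vectors $L_v(x,v)$, $v\in P\setminus\{0\}$, span at least three dimensions.

If $(x,P)\notin\mathcal U$, the annihilator $Z$ of these vectors is a complement of $P$. By convexity, $L(x,v+z)\ge L(x,v)$ for $v\in P$ and $z\in Z$. So $P$ is the range of a projection of norm one. Lemma G.3 now shows that $\mathcal U$ is nonempty.

Let $(x_0,P)\in\mathcal U$. Then $f_0$ is not affine in $u_0$ for some $e\perp P$. Otherwise $\xi$ would be linear in $u_0$, by oddness, and would span only two dimensions. Lemma C.5 gives strict cycles of $L^0$ on loops $\Gamma_\varepsilon\to u_0$. The loops $-\Gamma_\varepsilon$ carry strict cycles too.

For a loop $u$ near $\Gamma_\varepsilon$,
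$$J^r(\pm u)=\pm r\oint\theta(x_0,u')\,dt+O(r^2).$$
There is no strong cycle, so Lemma C.1 forces this integral to vanish for all such $u$. Its Euler–Lagrange equation $\theta_{vv}(x_0,u')u''=0$ therefore holds for all such $u$. At a given time we may vary $u''$ in any direction while keeping $u'$ fixed. Hence $\theta_{vv}(x_0,\Gamma_\varepsilon')=0$. Letting $\varepsilon\to0$ gives $\theta_{vv}(x_0,v)=0$ for all $v\in P\setminus\{0\}$.

Choose a neighborhood $U\times\mathcal P\subset\mathcal U$ of $(x_0,P)$, with $U$ a ball and $\mathcal P$ open and connected. The nonzero vectors of the planes in $\mathcal P$ form a connected open cone $\mathcal C$. We have shown that $\theta_{vv}=0$ on $U\times\mathcal C$. By homogeneity, $\theta=\langle a(x),v\rangle$ there. By Lemma C.2, $da$ vanishes on an open set of planes at each point of $U$. So $a$ is exact on $U$.

For small $\varepsilon$, the tangent vectors of $\Gamma_\varepsilon$ lie in $\mathcal C$. Then $J^r(\Gamma_\varepsilon)=0$ for small $r$, and Lemma C.1 gives a strict cycle. ∎

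## E Euclidean Local Norms

Now let $L=\frac12g_x(v,v)$. Choose linear coordinates with $g_{x_0}=I$, and put $B(a;b,c)=\partial_ag(b,c)$ at $x_0$, extended complex-linearly. For an orthonormal triple $(e_1,e_2,e)$, let $\zeta=e_1-ie_2$ and
$$\alpha=B(\zeta;\zeta,e),\qquad\sigma=2\alpha+B(e;\zeta,\zeta),\qquad\kappa=\alpha-B(e;\zeta,\zeta).$$
Thus $3\alpha=\sigma+\kappa$.

**Lemma E.1.** *We have $|\sigma|\le6|\alpha|$, and hence $|\kappa|\le9|\alpha|$. If $\sigma\ne0$, the angle between $\sigma$ and $\alpha$ is at most $\arcsin\frac13$.*

*Proof.* Identify $P=\operatorname{span}(e_1,e_2)$ with $\mathbb C$. Take $A=-i$ and $u_0=e^{it}$, and write $u=u_0$. Every real bilinear form $b$ satisfies
$$b(u,u')=\text{const}+\operatorname{Re}\big(\tfrac i2b(\zeta,\zeta)e^{2it}\big).$$
Therefore, with smooth convergence as $r\to0$,
$$f_r/r\to\hat f=-B(u;u',e)=\text{const}-\operatorname{Re}\big(\tfrac i2\alpha e^{2it}\big).\tag{E.1}$$

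Let $q\in\mathbb C$ with $|q|=1$. Apply Lemma C.3 with
$$z=\operatorname{Re}(iqe^{2it}),\qquad G=r\hat G,\qquad\hat G=-\tfrac13\overline{q\alpha}\,e^{-3it},$$
after rescaling time linearly to the period of $u_r$. The right side of (C.2), divided by $r$, tends to $\hat G+z\Pi B(e;u',\cdot)+z'\Pi B(u;e,\cdot)$. Pair the limiting equation with $u=-u''$ and integrate by parts. This gives
$$\frac\mu r\to\hat\mu=\frac1{2\pi}\oint z\big[B(u';e,u)+B(u;e,u')-B(e;u,u')\big]=\operatorname{Re}(\bar q\alpha)-\tfrac14\operatorname{Re}(\bar q\sigma).$$

Put $\tau=\cos^2(h/2)$. Since $\Delta e^{ijt}=2i\sin(jh/2)e^{ijm}$,
$$\frac{\Delta\hat f\,\Delta z}{|\Delta u|^2}=-\tau\big[\operatorname{Re}(\bar q\alpha)+\operatorname{Re}(q\alpha e^{4im})\big],\qquad\frac{\langle\Delta\hat G,\Delta u\rangle}{|\Delta u|^2}=\frac{4\tau-1}3\operatorname{Re}(q\alpha e^{4im}).$$
So $K_1/(r|\Delta u_r|^2)$ converges uniformly to
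$$\hat\mu-\tau\operatorname{Re}(\bar q\alpha)-\frac{1-\tau}3\operatorname{Re}(q\alpha e^{4im}).$$
This is affine in $\tau\in[0,1]$. It is everywhere positive if $\operatorname{Re}(\bar q\sigma)<0$ and $\hat\mu>|\alpha|/3$. In that case, taking $r$ and then $\varepsilon$ small gives a strong cycle. Consequently,
$$\operatorname{Re}(\bar q\sigma)<0\quad\Longrightarrow\quad\operatorname{Re}(\bar q\alpha)-\tfrac14\operatorname{Re}(\bar q\sigma)\le\tfrac13|\alpha| .$$
If $\sigma\neq0$, the choice $q=-\sigma/|\sigma|$ gives $|\sigma|\le\frac{16}3|\alpha|$. Moreover, $\operatorname{Re}(\bar q\alpha)\le|\alpha|/3$ on the whole closed half circle opposite to $\sigma$. This is the angle bound. ∎

**Lemma E.2.** *Either $\sigma=0$ for all orthonormal triples, or $\kappa=0$ for all of them.*

*Proof.* First work in a three-dimensional subspace, with $e=e_1\times e_2$. Replacing $e$ by $-e$ only changes the signs of $\sigma$ and $\kappa$. The map $e\mapsto[\zeta]$ identifies $S^2$ with the conic $\{\zeta\cdot\zeta=0\}\subset\mathbb{CP}^2$. Under $\zeta\mapsto e^{i\varphi}\zeta$, the quantities $\alpha,\sigma,\kappa$ are multiplied by $e^{2i\varphi}$. So they are sections of the line bundle of quadratic forms on the conic, which has degree $4$. The indices of a section with finitely many zeros therefore sum to $4$.

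Write $B(a;b,c)-B(b;a,c)=M(a\times b,c)$ with $M$ real and bilinear. Since $\zeta\times e=-i\zeta$, we have $\kappa=-iM(\zeta,\zeta)$. Suppose neither $\sigma$ nor $\kappa$ vanishes identically. Then $\kappa$ has four zeros counted with multiplicity, in antipodal pairs. By Lemma E.1, every zero of $\alpha$ is among them.

Let $\Phi(v)=B(v;v,v)$ and $\Psi(e)=|\Phi(\zeta)|^2$. The function $\Psi$ is even and real-analytic on $S^2$. A tangent displacement has the form $\delta\zeta=se$ with $s\in\mathbb C$, and then
$$\delta\Phi=s\sigma,\qquad\delta\Psi=2\operatorname{Re}(s\sigma\bar\Phi).\tag{E.2}$$
So $\Phi$ does not vanish identically on the conic. Being a cubic, it has a zero there. Hence $\Psi$ is not constant.

Let $e^*$ be a global maximum point of $\Psi$, so that $\sigma(e^*)=0$. Suppose $\alpha(e^*)\ne0$. By (E.2) and Lemma E.1, in a small chart around $e^*$ the gradient of $\Psi$ is either zero or within angle $\pi/6$ of a fixed vector. Then $\Psi$ is nondecreasing along an open cone of rays from $e^*$. It is thus constant on an open set, which contradicts analyticity. So $\alpha(e^*)=0$.

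It follows that there are finitely many maximum points. By Lemma G.4, each is an isolated critical point, where $\nabla\Psi$ has index $1$. By (E.2), $\nabla\Psi$ is $\bar\sigma$ times a nonvanishing factor, so $\sigma$ has index $-1$. By the angle bound, so does $\alpha$.

This applies at both $e^*$ and $-e^*$. At most two other zeros of $\alpha$ remain, and they are simple zeros of $\kappa$. Since $|\alpha|\ge|\kappa|/9$, they are nondegenerate and have index $\pm1$. The indices of $\alpha$ sum to at most $0$, a contradiction.

This proves the lemma for $n=3$, and shows that $\sigma\kappa\equiv0$ for every $n$. For $n\ge4$ the orthonormal triples form a connected analytic manifold, so one factor vanishes identically. ∎

**Proposition E.3.** *Either $g$ is conformal to a Hessian metric on $\mathcal X$, or else $\theta_{vv}$ vanishes on a nonempty open set and there is a strict cycle.*

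*Proof.* We first interpret the two cases of Lemma E.2 at a point.

Suppose $\sigma\equiv0$. By (E.2), $\Psi$ is constant in each three-dimensional subspace, and hence zero. So $\Phi$ vanishes on the complex cone $\{v\cdot v=0\}$ and is divisible by $|v|^2$. Thus $\theta=\Phi(v)/|v|^2$ is linear in $v$.

Suppose $\kappa\equiv0$, and let $C(a,b;c)=B(a;b,c)-B(b;a,c)$. The real and imaginary parts of $\kappa=C(\zeta,e;\zeta)$ show that $C(e,b;b)=\eta(e)|b|^2$ for $b\perp e$. Taking the trace shows that $\eta$ extends to a linear form. Subtract the right side of (4.2) from $C$. The remainder is antisymmetric in $(a,b)$ and vanishes when $c=b$, so it is totally antisymmetric. Its cyclic sum is zero, so it vanishes. Thus (4.2) holds. Conversely, (4.2) implies $\kappa\equiv0$.

*Case 1: (4.2) holds everywhere.* The form $\eta$ is a trace, so it is smooth. With $g_k=\sum_jg_{jk}dx^j$, equation (4.2) reads $dg_k=\eta\wedge g_k$. Differentiating gives $d\eta\wedge g_k=0$ for all $k$. Since $n\ge3$, we get $d\eta=0$, so $\eta=d\phi$. The forms $e^{-\phi}g_k$ are closed. On the convex set $\mathcal X$, the symmetric matrix $e^{-\phi}g$ is therefore a Jacobian, and hence a Hessian.

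*Case 2: (4.2) fails at some $x_0$.* It then fails on a ball around $x_0$, where $\theta$ must be linear in $v$. By Lemma C.2, $\theta=d\phi$ on this ball. Replace $g$ by $e^{-\phi}g$ there, with $\phi(x_0)=0$. This changes neither the cycles nor $\sigma,\kappa$ at $x_0$, and it makes $\theta\equiv0$.

Choose a triple with $\kappa\ne0$, so that $\alpha=\kappa/3\ne0$. By (E.1), $\hat f$ has a nonzero second harmonic. So $f_r$ is not affine in $u_r$ for small $r>0$, and Lemma C.5 gives a strict cycle. ∎

## F Proofs of the Main Theorems

**Proof of Thm. 3.1.** For a mirror rule,
$$\tfrac d{dt}\mathcal D_R(x^*,x)=-\langle F(x),x-x^*\rangle<0\qquad(x\ne x^*).$$
So every trajectory that stays in a compact set converges to $x^*$. Thus (3) implies (1), and (1) clearly implies (2).

Suppose (3) fails. We claim that there is a strong or a strict cycle. If there is no strong cycle, Proposition B.1 produces a local norm. If this norm is non-Euclidean somewhere, Proposition D.1 gives a strict cycle. If it is Euclidean everywhere, it is not conformal to a Hessian norm, and Proposition E.3 gives a strict cycle. Lemma A.1 now shows that (2) fails. The same lemma and the definition of an anchor give the additional claims. ∎

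**Proof of Thm. 4.1.** Mirror rules are covered by Thm. 3.1. For a line-invariant norm we have $\theta\equiv0$. Along a nonconstant trajectory in a compact set, (C.1) and strong monotonicity give
$$\tfrac d{dt}L(x,\dot x)=-\langle DF(x)\dot x,\dot x\rangle\le-cL(x,\dot x).$$
Since $L(x,\dot x)=\frac12\|F(x)\|_{x,*}^2$, the trajectory converges to $x^*$.

Conversely, suppose no strongly monotone Lipschitz problem has a nonconstant periodic orbit. By Lemma A.1 there is no strong cycle, so Proposition B.1 gives an analytic local norm. By Propositions D.1 and E.3, either it is conformal to a Hessian norm or $\theta_{vv}$ vanishes on an open set.

In the second case, $\theta_{vv}\equiv0$ by analyticity, so $\theta$ is a one-form on $\mathcal X$. It is closed by Lemma C.2, so $\theta=d\phi$. Then $e^{-\phi}L$ has zero derivative in $x$ along $v$, which is line-invariance. ∎

**Proof of Thm. 5.1.** By the preceding proof, the steepest rule has a strong cycle. Let $F$ be given by Lemma A.1, and let $\mathcal T$ be the open $\delta$-neighborhood of $\gamma$. Choose $\delta$ so that the closed $2\delta$-neighborhood lies in $\mathcal X$, satisfies (A.1), and omits $x^*$. If $n\ge4$, require its convex hull to omit $x^*$ as well.

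Substitute $y=x+|\xi|v$ in a proximal subproblem and divide by $|\xi|^2$. By (C1), up to an additive constant, the objective is $\langle\xi/|\xi|,v\rangle+L(x,v)+o(1)$, uniformly for bounded $v$. By convexity,
$$\arg\min_y\{\langle\xi,y\rangle+\mathcal D(y,x)\}=x+V(x,\xi)+o(|\xi|),$$
uniformly for $x$ in compact sets and for every choice of minimizer.

Run MP on the operator $sF$ with $s>0$ small. If $y_{t-1}\in\mathcal T$, then $x_t=y_{t-1}+O(s)$ and
$$y_t=y_{t-1}+s\eta_t\big[V(y_{t-1},F(y_{t-1}))+o(1)\big]$$
as $s\to0$, uniformly over $\eta_t\le\bar\eta$. If $y_{t-1}$ is within $\delta/2$ of $\gamma$, then $y_t\in\mathcal T$ because the step is short. Otherwise, (A.1) shows that the squared distance to $\gamma$ decreases. So $y_t\in\mathcal T$ for all $t$, and $x_t$ stays within $2\delta$ of $\gamma$.

This keeps $x_t$ away from $x^*$. When $n\ge4$, it also keeps every convex combination $\bar x$ away from $x^*$. Taking $y=(\bar x+x^*)/2$ in the gap function and using strong monotonicity gives $\mathrm{Gap}(\bar x)\ge c'|\bar x-x^*|^2$ for some $c'>0$. ∎

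## G Auxiliary Lemmas

The following published results were used above.

**Lemma G.1** (Debrunner and Flor, 1964; Mignot, 1976). *A monotone map from a subset of $\mathbb R^n$ into a compact convex set $C\subset\mathbb R^n$ extends to a monotone map $\mathbb R^n\to C$. Every monotone map on $\mathbb R^n$ is continuous almost everywhere.*

**Lemma G.2** (Funk, 1915). *A smooth odd function on $S^2$ whose integral over every hemisphere is zero vanishes identically.*

**Lemma G.3** (Kakutani, 1939). *Consider a norm on $\mathbb R^n$ with $n\ge3$. If every two-dimensional subspace is the range of a linear projection of norm one, then the norm is Euclidean.*

**Lemma G.4** (Łojasiewicz, 1965). *Every critical point of a real-analytic function has a neighborhood in which all critical points have the same function value.*
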